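# Learning Linear Dynamical Systems with Outliers: Hard Thresholding without a Frequency Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that recovers the output of an unknown linear dynamical system of order $k$ from one trajectory, when each observation is replaced by an adversarial value with any fixed probability below $1/2$. A trajectory of length $\tilde O(k^2\log(1/\delta))$ suffices for $L_1$ error proportional to the noise on the inliers, plus $\delta$ times the norm of the signal. The bounds do not involve a stability margin, an eigenvalue gap or a condition number. As a consequence, marginally stable systems with Gaussian inputs can be identified at the optimal breakdown point. For systems without inputs, which include all sums of sinusoids with unseparated frequencies, we also handle $t$ outliers in worst-case positions. We stably recover everything outside a boundary layer of width $O(kt)$, which is the smallest possible, and attain the minimax rate under Gaussian noise up to logarithmic factors.

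## 1 Introduction

Linear dynamical systems are a basic model for learning from sequential data. They can be learned efficiently from a single trajectory even when the state is hidden and the system is only marginally stable, so that it never forgets its past [SBR19, BLMY23]. These algorithms cancel the long memory by regressing each output on earlier outputs.

This step is fragile when sensors fail or records are tampered with. One bad output spoils every regression equation in which it appears. If a constant fraction of the outputs are outliers, then the fraction of clean equations is exponentially small in the order $k$. Existing robust methods avoid the difficulty by assuming, for example, that the dynamics are known [CKMY22], that the memory is finite [XBC14], or that the frequencies of the system are separated or lie on a grid [FTWZ18, CD20]. To our knowledge, it was open whether an unknown marginally stable system can be learned with a constant outlier rate in time polynomial in $k$, even with no other noise.

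In this work we show that it can. Our algorithms have the following properties.

* **Optimal breakdown point.** They tolerate any rate below $1/2$ of randomly placed outliers with adversarial values.
* **No spectral assumptions.** The bounds depend on the system only through its order and the norm of its output. Eigenvalues may be clustered, repeated or on the unit circle, and the initial state is arbitrary.
* **Optimal worst-case guarantees.** Without inputs, they correct $\Omega(n/k)$ adversarially placed outliers among $n$ observations, and we prove matching lower bounds.

Section 2 states the problem and the results and compares them with earlier work. Section 3 proves the main theorem. Section 4 treats identification, and Section 5 treats worst-case positions.

**Notation.** We write $v_Q$ for the restriction of $v$ to $Q$. The vector $v_{h(K)}$ keeps the $K$ entries of $v$ of largest modulus and sets the rest to zero. Let $J_r=\{r+1,\dots,n-r\}$. A *filter* $\phi$ is a finitely supported real sequence, acting by $(\phi*v)_i=\sum_j\phi_jv_{i-j}$. It has *width $m$* if it is supported on $|j|<m$. On $\mathbb Z_N$, $F$ is the unitary discrete Fourier transform and $\chi_\omega(j)=e^{2\pi\mathrm i\omega j/N}$. Logarithms are natural, and $M$ is a sufficiently large absolute integer constant.

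## 2 Overview

### 2.1 Recovering the output of an unknown system

**Problem Setup:** A *system of order $k$* has a hidden state $s_i\in\mathbb R^k$, a scalar input $u_i$ and a scalar output $x_i$, related by
$$s_{i+1}=As_i+Bu_i,\qquad x_i=Cs_i+Du_i,\qquad i=1,\dots,n.$$
The matrices $A,B,C,D$ and the initial state $s_1$ are unknown. When $u=0$, the possible outputs are the solutions of linear recurrences of order $k$. They include polynomials of degree less than $k$ and sums of $\lfloor k/2\rfloor$ damped sinusoids with arbitrary frequencies.

**Problem 2.1 (Main Problem).** Given $k$, $u$ and $y=x+w+e$, where $w$ is dense noise and $e$ takes arbitrary values on an unknown set $S$ and vanishes elsewhere, approximate $x$.

**Related Work:** Chen, Koehler, Moitra and Yau [CKMY22] estimate a trajectory when $S$ is random with rate below $1/2$. Their system is known, uniformly stable and observable. For unknown systems, Xu, Bai and Cho [XBC14] treat finite impulse responses, and Bhatia et al. [BJKK16] treat stationary autoregressions. Kanakeri and Mitra [KM25] use many trajectories with observed states, and list hidden states and single trajectories as future directions. Ruwanpathirana and Tyagi [RT26] analyze a group-sparse penalty for one contaminated trajectory. Kim and Lavaei study attacks on partially observed systems. They either take the attack rate inversely proportional to the truncation length [KL25], or allow rates below $1/2$ and recover the Markov parameters up to a linear transformation [KL26].

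The case $u=0$ has its own literature. Polynomials can be fitted with random outliers at any rate below $1/2$ [KKP17]. Chen and De [CD20] reach this rate for Fourier-sparse functions with $\tilde O(k^2)$ queries, assuming integer frequencies and amplitudes above the noise level. Bafna, Murtagh and Vyas [BMV18] correct $\Omega(n/k)$ worst-case outliers, also on the grid. Off the grid, the known guarantees need frequency separation [FTWZ18] or incoherence of a Hankel matrix [CC14, CCWY21]. Under such assumptions some of these methods are faster than ours or allow larger $k$. The results that need neither assumption concern $L_2$-bounded noise [CKPS16] or Gaussian noise [JN09, HJNO15, Ost24].

**Our Techniques:** On the grid, one denoises a Fourier-sparse signal by keeping its top coefficients. The resulting error is itself Fourier-sparse, so by the uncertainty principle it cannot concentrate on the outliers. We construct an operator with this property for all systems of order $k$.

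Fix integers $k\le m\le\ell$ with $m\mid\ell$. A *block* is an interval $Q$ of length $\ell$ whose extension $Q^+$ by $3\ell$ on each side lies in $[n]$. Put $N=7\ell$ and $K=Nk/m$. Identify $Q^+$ with $\{1,\dots,N\}=\mathbb Z_N$, so that $Q=\{3\ell+1,\dots,4\ell\}$. Convolutions on $Q^+$ are cyclic. Define
$$\|v\|_{[K]}=\|(Fv)_{h(K)}\|_2,\qquad \|v\|_{\mathcal F}=N^{-1/2}\|Fv\|_1 .$$
Both are norms, and $\|v\|_\infty\le\|v\|_{\mathcal F}$. We also use three further objects.

* The window $W=\ell^{-1}\mathbf 1_{[\ell+1,5\ell]}*\mathbf 1_{[0,\ell-1]}$ equals $1$ on $[2\ell,5\ell]$ and has support $[\ell+1,6\ell-1]$.
* The polytope $\Phi$ consists of the filters $\phi$ of width $m$ with $\phi_0\le k/m$ whose multipliers $\lambda_\omega=\sum_j\phi_j\chi_\omega(-j)$ all lie in $[0,1]$.
* The subspace $U_Q\subseteq\mathbb R^Q$ consists of the vectors $(c*u)_Q$ with $c$ of width $2m$. It defines a seminorm on $\mathbb R^Q$,
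$$\|f\|_Q=\min\{\|g\|_{\mathcal F}:\ g\in\mathbb R^N,\ f-g_Q\in U_Q\}.$$

Our thresholding operator is
$$\mathrm{Thr}_Q(z)=(\phi*z)_Q,\qquad (\phi,q)\in\operatorname*{argmin}_{\phi\in\Phi,\ q\text{ of width }m}\big\|W\cdot(z-\phi*z-q*u)\big\|_{[K]}.\tag{1}$$

Fitting a filter to the data by convex programming is an idea of Juditsky and Nemirovski [JN09], developed in [HJNO15]. The constraints defining $\Phi$ come from Ostrovskii [Ost24]. We show that fitting in the norm $\|\cdot\|_{[K]}$ converts an error that is small in $L_1$ into one that is very small in $\|\cdot\|_Q$. An $L_1$ regression with a Fourier $L_1$ penalty, similar to the linear program of [CD20], converts it back. The round trip halves the error.

> **Algorithm 1.**
> **Input:** $y,u$, integers $k,m,\ell,T$, and $\gamma>0$. **Output:** an approximation of $x$ on $J_{3\ell T}$.
>
> 1. Set $z^{0}=0$ and $\eta=\gamma m/(160k)$.
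> 2. For $\tau=1,\dots,T$, cover $J_{3\ell\tau}$ by consecutive blocks, shifting the last one left so that it fits. For each block $Q$:
>    * $p\leftarrow\mathrm{Thr}_Q(z^{\tau-1})$;
>    * $f\leftarrow\operatorname{argmin}_{f\in\mathbb R^Q}\ \|y_Q-p-f\|_1+\eta\|f\|_Q$;
>    * $z^\tau_Q\leftarrow p+f$, keeping either value where two blocks overlap.
> 3. Return $\hat x=z^T$.

Every optimization problem in this paper is a second-order cone program of polynomial size. We treat these as solved exactly. Feasible solutions within $\varepsilon$ of optimal add only $\mathrm{poly}(n)\,\varepsilon$ to the errors.

**Theorem 2.2 (Main Theorem).** *Let $0<\gamma\le1/2$ and $\kappa=\lceil M\gamma^{-2}\log n\rceil$. Suppose that either*

1. *$u=0$ and $m=\ell=\kappa k^2$, or*
2. *the $u_i$ are independent standard Gaussians, $m=\kappa^2k^2$ and $\ell=\kappa^3k^2$.*

*Let each index belong to $S$ with probability at most $1/2-\gamma$, independently of the other indices and of $u$. Let $1\le T\le n/(12\ell)$ and $J=J_{3\ell T}$. With probability at least $1-2/n$, simultaneously for every system of order $k$, every initial state, every $w$ and every $e$ supported on $S$, Algorithm 1 satisfies*
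$$\|(\hat x-x)_J\|_1\le\frac8\gamma\|w\|_1+2^{-T}\|x\|_1 .$$

The interval $J$ always contains the middle half of the trajectory. The rate $1/2$ is optimal, since at that rate the adversary can make the outliers follow a second system. The effect of process noise can be included in $w$.

For a marginally stable system, $\|x\|_1$ grows polynomially in $n$, while $2^{-T}$ can be made exponentially small in $n/\ell$. For an explosive system the theorem still holds, but its last term may dominate. We do not know whether the quadratic dependence on $k$ is necessary for efficient algorithms.

### 2.2 Identifying the system

The *Markov parameters* are $G_0=D$ and $G_j=CA^{j-1}B$. The first $2k+1$ of them determine the input-output map of the system.

**Theorem 2.3.** *In case 2 of Theorem 2.2, suppose that all eigenvalues of $A$ have modulus at most $1$, and let $L\ge1$ be an integer with $n\ge Mk^2L\log^2n$. With probability at least $1-2/n$, a linear program applied to $\hat x$ and $u$ returns estimates satisfying*
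$$\Big(\sum_{j<L}(\hat G_j-G_j)^2\Big)^{1/2}\le O\big(k^3\sqrt L\log^{3/2}n\big)\cdot\frac{\|w\|_1/\gamma+2^{-T}\|x\|_1}{n}.$$

When $w=0$, the error can thus be made exponentially small in $n/\ell$, although nearly half of the outputs are corrupted. We do not claim that the polynomial factor is optimal.

### 2.3 Outliers in worst-case positions

When $u=0$ we can let the adversary choose $S$ as well. Here the number of iterations $T$ is not limited by $n$, so the guarantee is also informative for explosive systems.

**Theorem 2.4.** *Let $u=0$, $t\ge1$, $|S|\le t$ and $8Mkt\le r<n/2$. For every system of order $k$, the output of Algorithm 2 (Section 5) satisfies the following.*

1. *For every $w$, $\ \|(\hat x-x)_{J_r}\|_2=O(\|w\|_2+2^{-T}\|e\|_2)$.*
2. *If $w\sim\mathcal N(0,\sigma^2I)$, with $S$ and $e$ allowed to depend on $w$, then with probability at least $1-1/n$,*
$$\|(\hat x-x)_{J_r}\|_2^2=O\Big(\sigma^2k\log n\cdot\Big(\log\frac nr+\frac{t^2}r\Big)+4^{-T}\|e\|_2^2\Big).$$

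The boundary layer is optimal up to a constant factor, and the Gaussian rate is optimal up to logarithmic factors.

**Theorem 2.5.** *Let $u=0$ and allow $t\ge1$ outliers.*

1. *If $r<\min(kt,n/2)$, then no estimator satisfies $\|(\hat x-x)_{J_r}\|_2\le\Lambda\|w\|_2$ on all instances, for any finite $\Lambda$.*
2. *If $kt\le r\le n/4$ and $w\sim\mathcal N(0,\sigma^2I)$, then for every estimator there are a system and an adversary for which $\|(\hat x-x)_{J_r}\|_2^2=\Omega(\sigma^2k(1+t^2/r))$ with probability at least $1/4$.*

## 3 Proof of Main Result

We first analyze the operator (1). We then prove an uncertainty principle for the random set $S$ and combine the two.

The first lemma shows that (1) has a good feasible point. For $u=0$ it is due to Ostrovskii [Ost24, Proposition 2.1], and his averaging construction extends to systems with inputs.

**Lemma 3.1.** *For every system of order $k$ there are $\phi^\circ\in\Phi$ and a filter $q^\circ$ of width $m$ such that $x_i=(\phi^\circ*x)_i+(q^\circ*u)_i$ whenever $[i-m+1,i+m-1]\subseteq[n]$.*

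*Proof.* There are matrices $\mathcal O\in\mathbb R^{m\times k}$ and $\mathcal T\in\mathbb R^{m\times m}$ such that $x_I=\mathcal Os_{p+1}+\mathcal Tu_I$ for every interval $I=[p+1,p+m]\subseteq[n]$. Let $\Pi$ be the orthogonal projector onto the range of $\mathcal O$, and let $R=(\mathrm{Id}-\Pi)\mathcal T$. Then $x_I=\Pi x_I+Ru_I$. Row $a$ of this identity, with $p=i-a$, reads
$$x_i=\sum_b\Pi_{ab}\,x_{i-(a-b)}+\sum_bR_{ab}\,u_{i-(a-b)}.$$
Averaging over $a\in[m]$ gives the claimed identity, with $\phi^\circ_j=\frac1m\sum_{a-b=j}\Pi_{ab}$ and $q^\circ_j=\frac1m\sum_{a-b=j}R_{ab}$.

We have $\phi^\circ_0=\operatorname{tr}\Pi/m\le k/m$. Writing $\chi=(\chi_\omega(b))_{b\in[m]}$, we also have $\lambda_\omega=\chi^*\Pi\chi/m\in[0,1]$. Hence $\phi^\circ\in\Phi$. ∎

**Lemma 3.2.** *For all $\phi\in\Phi$ and $v\in\mathbb R^N$:*

*(a) $\|\phi*v\|_2\le\|v\|_{[K]}$ and $\|\phi*v\|_{\mathcal F}\le\sqrt{k/m}\,\|v\|_{[K]}$.*

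*(b) $\|W(v-\phi*v)\|_{[K]}\le2\|v\|_{[K]}$.*

*(c) $\|v\|_{[K]}\le\min\{\|v\|_2,\ \sqrt{k/m}\,\|v\|_1\}$.*

*Proof.* (a) The multipliers lie in $[0,1]$ and sum to $N\phi_0\le K$. Hence $\sum_\omega\lambda_\omega|(Fv)_\omega|^2\le\|v\|_{[K]}^2$. The first bound follows from $\lambda_\omega^2\le\lambda_\omega$. The second follows from Cauchy–Schwarz and $K/N=k/m$.

(b) Since $|1-\lambda_\omega|\le1$, we have $\|v-\phi*v\|_{[K]}\le\|v\|_{[K]}$. By the convolution theorem and Cauchy–Schwarz, $W=\sum_\omega c_\omega\chi_\omega$ with $\sum|c_\omega|\le\ell^{-1}\sqrt{4\ell}\sqrt\ell=2$. Multiplication by $\chi_\omega$ permutes Fourier coefficients, so it preserves $\|\cdot\|_{[K]}$. Apply the triangle inequality.

(c) Use Parseval's identity and $\|Fv\|_\infty\le N^{-1/2}\|v\|_1$. ∎

The fitted filter need not be close to $\phi^\circ$. The next proof uses only that the two filters commute.

**Lemma 3.3 (Thresholding).** *Let $\Delta=(z-x)_{Q^+}$. There is $g\in\mathbb R^N$ such that*
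$$\mathrm{Thr}_Q(z)-x_Q-g_Q\in U_Q,\qquad\|g\|_2\le5\|\Delta\|_{[K]},\qquad\|g\|_{\mathcal F}\le5\sqrt{k/m}\,\|\Delta\|_{[K]}.$$
*In particular, $\|\mathrm{Thr}_Q(z)-x_Q\|_Q\le5(k/m)\|\Delta\|_1$.*

*Proof.* On the support of $W$, convolution with a filter of width $m$ does not wrap around. So $v^\circ=x-\phi^\circ*x-q^\circ*u$ vanishes there by Lemma 3.1. By Lemma 3.2(b), the objective in (1) at $(\phi^\circ,q^\circ)$ is
$$\|W(\Delta-\phi^\circ*\Delta)\|_{[K]}\le2\|\Delta\|_{[K]}.$$
Let $(\phi,q)$ be the minimizer and put $v=x-\phi*x-q*u$. Then
$$\|Wv\|_{[K]}\le\|W(z-\phi*z-q*u)\|_{[K]}+\|W(\Delta-\phi*\Delta)\|_{[K]}\le4\|\Delta\|_{[K]}.\tag2$$

Since convolution is commutative,
$$v-\phi^\circ*v=(v^\circ-\phi*v^\circ)+c*u,\qquad c=q^\circ-\phi*q^\circ-q+\phi^\circ*q,$$
and $c$ has width $2m$. Within distance $m-1$ of $Q$ we have $W=1$ and $v^\circ=0$. Therefore $v=\phi^\circ*(Wv)+c*u$ on $Q$. It follows that on $Q$,
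$$\phi*z-x=\phi*\Delta-v-q*u=g-(c+q)*u,\qquad\text{where } g=\phi*\Delta-\phi^\circ*(Wv).$$
The bounds on $g$ follow from Lemma 3.2(a) and (2). The last claim follows from Lemma 3.2(c). ∎

For Gaussian inputs we need the vectors in $U_Q$ to be spread out. Bounds of this kind are standard (see [OO19]), and we include a proof.

**Lemma 3.4.** *There is an absolute constant $c_0$ such that standard Gaussian inputs satisfy the following with probability at least $1-1/n$. Let $c$ be any filter supported on $s$ consecutive lags. Let $I$ be any interval with $|I|\ge c_0s\log n$ on which $c*u$ involves only $u_1,\dots,u_n$. Then*
$$\|(c*u)_I\|_2\ge\tfrac12\sqrt{|I|}\,\|c\|_2,\qquad\|(c*u)_I\|_\infty\le c_0\sqrt{s+\log n}\,\|c\|_2 .$$

*Proof.* There are at most $n^3$ choices for $s$ and for the range of inputs involved. Fix one. Each probabilistic estimate below fails with probability at most $n^{-20}$, which allows a union bound.

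Any $s$ consecutive inputs have $L_2$ norm $O(\sqrt{s+\log n})$. This gives the second claim by Cauchy–Schwarz.

For the first claim, split the inputs involved as $u'+u''$. Here $u'$ holds the middle $|I|-s+1$ entries, so that $c*u'$ is supported in $I$, and $u''$ holds the other $2(s-1)$. Let $\tilde v(\theta)=\sum_jv_je^{-\mathrm ij\theta}$. Since $|\tilde c|^2$ has degree less than $s$,
$$\|c*u'\|_2^2=\frac1{2\pi}\int_0^{2\pi}|\tilde c(\theta)|^2R(\theta)\,d\theta,\qquad R(\theta)=\sum_{|i-j|<s}u'_iu'_j\cos((i-j)\theta).$$

For fixed $\theta$, $R(\theta)$ is a Gaussian quadratic form with mean $|I|-s+1$. Its matrix has operator norm at most $2s$ and squared Frobenius norm at most $2s|I|$. By the Hanson–Wright inequality, it deviates from its mean by $O(\sqrt{s|I|\log n}+s\log n)$. Also $|\tilde u''(\theta)|^2=O(s\log n)$.

The deviation and $|\tilde u''|^2$ are trigonometric polynomials of degree less than $n$. By Bernstein's derivative inequality, their sup norms are at most twice their maximum moduli over $7n$ equispaced points. So both estimates hold for all $\theta$. For large $c_0$ they give $\|c*u'\|_2\ge\frac34\sqrt{|I|}\|c\|_2$ and $\|c*u''\|_2\le\frac14\sqrt{|I|}\|c\|_2$. ∎

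We now show that a vector with small seminorm has more $L_1$ mass on the inliers than on the outliers. Let $\xi_i=-1$ for $i\in S$ and $\xi_i=1$ otherwise.

**Lemma 3.5 (Uncertainty principle for random sets).** *Under the hypotheses of Theorem 2.2, with probability at least $1-2/n$, every block $Q$ and every $f\in\mathbb R^Q$ satisfy*
$$\sum_{i\in Q}\xi_i|f_i|\ge\gamma\|f\|_1-\eta\|f\|_Q.$$

*Proof.* In both cases of the theorem, $m^2=\kappa k^2\ell$. Hence $\eta^2=\gamma^2\kappa\ell/160^2$.

Fix $Q$ and let $\Pi$ be the orthogonal projector onto $U_Q$. In case 1, $\Pi=0$. In case 2, condition on inputs that satisfy Lemma 3.4. Since $\ell=\kappa m\ge4c_0m\log n$, that lemma gives
$$\Pi_{ii}=\max_{0\ne f\in U_Q}\frac{f_i^2}{\|f\|_2^2}\le\frac{4c_0^2(4m+\log n)}\ell\le\frac{20c_0^2}\kappa .$$

Define
$$\mathcal K=\{f:\gamma\|f\|_1+\eta\|f\|_Q\le1\},\qquad Z=\sup_{f\in\mathcal K}\sum_{i\in Q}(\mathbb E\xi_i-\xi_i)|f_i|.$$
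Since $\mathbb E\xi_i\ge2\gamma$, homogeneity reduces the claim to $Z\le1$.

Let $\varepsilon$ be a vector of independent uniform signs. Then $(\varepsilon_i\xi_i)$ is also such a vector. Symmetrization and the contraction principle for the map $a\mapsto|a|$ [LT91, Lemma 6.3 and Theorem 4.12] each cost a factor $2$. Together they give, for $\theta>0$,
$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(4\theta\sup_{f\in\mathcal K}|\langle\varepsilon,f\rangle|\Big).$$

The vector $\varepsilon-\Pi\varepsilon$ is orthogonal to $U_Q$. Expanding the minimizer $g$ in the definition of $\|f\|_Q$ in characters, we get
$$|\langle\varepsilon,f\rangle|\le\|\Pi\varepsilon\|_\infty\|f\|_1+\max_\omega|\langle\varepsilon-\Pi\varepsilon,(\chi_\omega)_Q\rangle|\cdot\|f\|_Q .$$
So the supremum over $\mathcal K$ is at most the largest of the $2\ell+4N=30\ell$ quantities
$$\pm\frac{(\Pi\varepsilon)_i}\gamma,\qquad\pm\frac{\sqrt2}\eta\operatorname{Re}\langle\varepsilon-\Pi\varepsilon,(\chi_\omega)_Q\rangle,\qquad\pm\frac{\sqrt2}\eta\operatorname{Im}\langle\varepsilon-\Pi\varepsilon,(\chi_\omega)_Q\rangle .$$
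Each is a linear form in $\varepsilon$ with variance at most
$$V=\max\Big\{\frac{20c_0^2}{\gamma^2\kappa},\frac{2\ell}{\eta^2}\Big\}\le\frac{c_1}{M\log n},$$
where $c_1$ is an absolute constant independent of $M$.

Thus $\mathbb Ee^{\theta Z}\le30\ell\,e^{8\theta^2V}$. Taking $\theta=1/(16V)$ gives $\Pr[Z>1]\le30\ell\,e^{-1/(32V)}\le n^{-2}$. A union bound over at most $n$ blocks, together with the failure event of Lemma 3.4, completes the proof. ∎

*Proof of the main theorem.* Assume the event of Lemma 3.5, which depends only on $u$ and $S$. Consider a block $Q$ in round $\tau$. Note that $Q^+\subseteq J_{3\ell(\tau-1)}$, where $z^{\tau-1}$ is defined. Let $f^\circ=x_Q-p$, so that the new error on $Q$ is $d=f-f^\circ$. By optimality of $f$,
$$\|(y-x)_Q-d\|_1-\|(y-x)_Q\|_1\le\eta\|f^\circ\|_Q-\eta\|f\|_Q .$$

On the left side, an index in $S$ contributes at least $-|d_i|$. Any other index contributes $|w_i-d_i|-|w_i|\ge|d_i|-2|w_i|$. Hence
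$$\sum_{i\in Q}\xi_i|d_i|\le2\|w_Q\|_1+\eta\|f^\circ\|_Q-\eta\|f\|_Q .$$
By Lemma 3.5, this sum is at least $\gamma\|d\|_1-\eta\|f\|_Q-\eta\|f^\circ\|_Q$. The terms $\eta\|f\|_Q$ cancel. Bounding $\|f^\circ\|_Q$ by Lemma 3.3 gives
$$\|d\|_1\le\frac2\gamma\|w_Q\|_1+\frac{2\eta}\gamma\|f^\circ\|_Q\le\frac2\gamma\|w_Q\|_1+\frac1{16}\|(z^{\tau-1}-x)_{Q^+}\|_1 .$$

In one round, each index lies in at most $2$ blocks and at most $8$ extended blocks. So $E_\tau=\|(z^\tau-x)_{J_{3\ell\tau}}\|_1$ satisfies
$$E_\tau\le\frac4\gamma\|w\|_1+\frac12E_{\tau-1}.$$
Since $E_0=\|x\|_1$, the theorem follows. ∎

## 4 Estimating the Markov Parameters

Once the outliers are removed, we can cancel the memory of the system with a causal prefilter, as in [SBR19, BLMY23]. We identify a filter supported on nonnegative lags with the polynomial $a(\zeta)=\sum_ja_j\zeta^j$. Put
$$d=\lceil k\log k\rceil+1,\qquad H=kdL+k,\qquad\Lambda=6\sqrt{kd+1}.$$
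Causal filters of small norm also appear in [Ost24]. The following elementary construction is enough for us.

**Lemma 4.1.** *Suppose that all eigenvalues of $A$ have modulus at most $1$. There are real polynomials $a^\circ,b^\circ$ of degree at most $H$ such that*

* *$a^\circ\equiv1\pmod{\zeta^L}$ and $\|a^\circ\|_1\le\Lambda$,*
* *$b^\circ_j=G_j$ for $j<L$, and*
* *$(a^\circ*x)_i=(b^\circ*u)_i$ for $H<i\le n$.*

*Proof.* Let $\beta=1-1/k$ and
$$f(\zeta)=\frac{(1-\zeta)(1-(\beta\zeta)^d)}{1-\beta\zeta}.$$
This is a polynomial of degree at most $d$ with $f(0)=1$ and $f(1)=0$. On the closed unit disk,
$$|f|\le\frac{2(1+\beta^d)}{1+\beta}\le\frac{1+1/k}{1-1/(2k)}.$$

Let $\rho_1,\dots,\rho_k$ be the eigenvalues of $A$, and set $a^\circ(\zeta)=\prod_jf(\rho_j^L\zeta^L)$. This polynomial is real, is congruent to $1$ modulo $\zeta^L$, and has degree at most $kdL$. It has at most $kd+1$ nonzero coefficients and is bounded by $2e<6$ on the unit circle. Parseval and Cauchy–Schwarz give $\|a^\circ\|_1\le\Lambda$.

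Let $G(\zeta)=\sum_jG_j\zeta^j=D+\zeta C(\mathrm{Id}-\zeta A)^{-1}B$, and continue the trajectory beyond time $n$ with zero inputs. As formal series,
$$\sum_ix_i\zeta^i=\zeta C(\mathrm{Id}-\zeta A)^{-1}s_1+G(\zeta)\sum_iu_i\zeta^i .$$
The polynomial $a^\circ$ is divisible by $\det(\mathrm{Id}-\zeta A)=\prod_j(1-\rho_j\zeta)$. So $a^\circ$ times the first term is a polynomial of degree at most $H$, and so is $b^\circ=a^\circ G$. Comparing coefficients proves the remaining claims. ∎

*Proof of Theorem 2.3.* The event used in Section 3 includes that of Lemma 3.4. Let $E=\|(\hat x-x)_J\|_1$. Let $J'$ and $J''$ be $J$ with its first $H$ and its first $2H$ indices removed, respectively.

The linear program minimizes $\|(a*\hat x-b*u)_{J'}\|_1$ over polynomials $a,b$ of degree at most $H$, subject to $a\equiv1\pmod{\zeta^L}$ and $\|a\|_1\le\Lambda$. It returns $\hat G_j=b_j$.

The objective at $(a^\circ,b^\circ)$ is at most $\Lambda E$. So for the minimizer, $v=a*x-b*u$ has $\|v_{J'}\|_1\le2\Lambda E$. On $J''$, Lemma 4.1 gives $a^\circ*v=c*u$, where $c=a*b^\circ-a^\circ*b$. Thus $\|(c*u)_{J''}\|_1\le2\Lambda^2E$.

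The hypothesis on $n$ gives $|J''|\ge n/4\ge c_0(2H+1)\log n$. If $c\ne0$, Lemma 3.4 yields
$$\|(c*u)_{J''}\|_1\ge\frac{\|(c*u)_{J''}\|_2^2}{\|(c*u)_{J''}\|_\infty}\ge\frac{n\|c\|_2}{16c_0\sqrt{2H+1+\log n}} .$$
Hence $\|c\|_2=O(k^3\sqrt L\log^{3/2}n)\,E/n$. Both $a$ and $a^\circ$ are $1$ modulo $\zeta^L$, so $c_j=G_j-\hat G_j$ for $j<L$. Theorem 2.2 bounds $E$. ∎

## 5 Worst-Case Outliers

### 5.1 The algorithm

In this section $u=0$, and we use $\mathrm{Thr}_Q$ with $\ell=m=|Q|$, so that $K=7k$. We alternate between thresholding the signal and thresholding the outliers. Bafna, Murtagh and Vyas [BMV18], building on [BCDH10], analyze this alternation on the grid by means of an uncertainty principle. Lemma 3.3 supplies the corresponding estimate off the grid.

The remaining difficulty is the boundary, where a solution of a recurrence can concentrate. We use blocks that shrink toward the endpoints, and we try many choices of endpoints.

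Fix an offset $a\ge0$. The *depth* of $i\in J_a$ is $\min(i,n+1-i)-a$. Split $J_a$ into a left and a right half, giving the midpoint to the left. For each half, each scale $m\in\{k,2k,4k,\dots\}$ and each $j\in\{5,\dots,9\}$, the points of that half with depth in $(jm,(j+1)m]$ form a *cell* $P$. Empty cells are discarded. The cells partition the points of depth greater than $5k$.

The block $Q\supseteq P$ of a cell consists of the positions $(jm,(j+1)m]$, counted from the same end of $J_a$. The budget of the cell is $t_P=\min\{t,\lfloor10m/(Mk)\rfloor\}$.

A nonempty cell forces $|J_a|\ge2jm+1$. Hence $Q^+\subseteq J_a$, and all depths in $Q^+$ lie in $(m,13m]$. This has two consequences.

* Each index lies in at most $40$ of the sets $Q^+$.
* The set $Q^+$ meets only cells of scales between $m/8$ and $2m$. Let $\Gamma_{PP'}=1$ if the extended block of $P$ meets $P'$, and let $\Gamma_{PP'}=0$ otherwise. All row and column sums of $\Gamma$ are at most $50$. So $\Gamma$ has operator norm at most $50$ on both $L_2$ and $L_\infty$.

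> **Algorithm 2.**
> **Input:** $y$ and integers $k,t,T$. **Output:** an approximation of $x$ on $J_{2R}$, where $R=4Mkt$.
>
> 1. For each $a=0,\dots,R-1$, form the cells of $J_a$, set $\hat e=0$, and repeat $T+1$ times:
>    * for all cells, $\hat x^{a}_P\leftarrow\mathrm{Thr}_Q(y-\hat e)_P$;
>    * for all cells, $\hat e_P\leftarrow(y_P-\hat x^a_P)_{h(t_P)}$.
> 2. Return the coordinatewise median $\hat x$ of $\hat x^0,\dots,\hat x^{R-1}$.

Call $a$ *good* if, for every $j\ge1$, at most $j/(Mk)$ points of $S\cap J_a$ have depth at most $j$. The next lemma is the usual covering argument for the one-sided maximal inequality.

**Lemma 5.1.** *Fewer than $R/4$ offsets are bad.*

*Proof.* Take the smallest bad $a$ and a witness $j$, discard the offsets $a,\dots,a+j-1$, and repeat. Each step accounts for more than $j/(Mk)$ outliers $i$ with $\min(i,n+1-i)\in(a,a+j]$. These ranges are disjoint for different steps. So fewer than $Mkt$ offsets are discarded in total. ∎

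*Proof of Theorem 2.4.* Fix a good $a$. Then no outlier in $J_a$ has depth at most $5k$, and each cell $P$ contains at most $t_P$ outliers. Define three vectors indexed by cells:
$$\alpha_P=\|(e-\hat e)_P\|_2,\qquad\nu_P=\|w_{Q^+}\|_{[K]},\qquad\mu_P=\|(w_P)_{h(2t)}\|_2 .$$

*One iteration.* Apply Lemma 3.3 with $U_Q=\{0\}$ and $\Delta=(w+e-\hat e)_{Q^+}$. The vector $e-\hat e$ has at most $2t$ nonzero entries in each cell, and it vanishes on the rest of $J_a$. Using Lemma 3.2(c), we obtain
$$\|(\hat x^a-x)_P\|_\infty\le5\sqrt{k/m}\,(\nu+\Gamma\alpha)_P,\tag3$$
$$\|(\hat x^a-x)_P\|_2\le5\nu_P+5\min\{1,\sqrt{2kt/m}\}\,(\Gamma\alpha)_P.\tag4$$

The updated estimate $\hat e'_P$ is a best $t_P$-sparse approximation of $e_P+f$, where $f=(w+x-\hat x^a)_P$. Let $X$ be the union of the supports of $e_P$ and $\hat e'_P$, so that $|X|\le2t_P$. Since $e_P$ is also $t_P$-sparse,
$$\|(e_P+f-\hat e'_P)_X\|_2\le\|f_X\|_2.$$
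Hence the updated error satisfies $\alpha'_P\le2\|f_X\|_2$. By (3), and because $t_Pk/m\le10/M$,
$$\alpha'_P\le2\mu_P+10\sqrt{2t_Pk/m}\,(\nu+\Gamma\alpha)_P\le2\mu_P+\tfrac1{100}(\nu+\Gamma\alpha)_P .$$
After $T$ updates we therefore have, for $p\in\{2,\infty\}$,
$$\|\alpha\|_p\le2^{-T}\|e\|_2+4\|\mu\|_p+\|\nu\|_p.\tag5$$
The final $\hat x^a$ is computed from this $\hat e$. Every point of $J_r$ has depth greater than $r/2$, so it lies in a cell of scale $m>r/20$.

*Arbitrary noise.* We have $\|\mu\|_2\le\|w\|_2$ and $\|\nu\|_2^2\le40\|w\|_2^2$. Squaring (4), summing over cells, and using (5) with $p=2$ proves part 1 for $\hat x^a$.

*Gaussian noise.* With probability at least $1-1/n$, all entries of $w$ and all Fourier coefficients of its restrictions to intervals are $O(\sigma\sqrt{\log n})$. Then, for every $a$,
$$\|\nu\|_\infty^2=O(\sigma^2k\log n),\qquad\|\mu\|_\infty^2=O(\sigma^2t\log n).$$
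By (4) and (5) with $p=\infty$,
$$\|(\hat x^a-x)_P\|_2^2=O\Big(\sigma^2k\log n+\frac{kt}m\big(\sigma^2(k+t)\log n+4^{-T}\|e\|_2^2\big)\Big).$$
There are $O(\log(n/r))$ cells that meet $J_r$, and the sum of $1/m$ over them is $O(1/r)$. Since $kt\le r$, part 2 follows for $\hat x^a$.

*The median.* For each $i$, at least $R/2$ offsets satisfy $|\hat x^a_i-x_i|\ge|\hat x_i-x_i|$. By Lemma 5.1, at least $R/4$ of these are good. Hence
$$|\hat x_i-x_i|^2\le\frac4R\sum_{a\text{ good}}|\hat x_i^a-x_i|^2 .$$
Summing over $i\in J_r$ transfers both bounds to $\hat x$. ∎

### 5.2 Lower bounds

Every sequence with $x_{i+k}=\beta x_i$ is the output of a system of order $k$ without inputs. All of our hard instances have this form.

*Proof of Theorem 2.5.* For part 1, let $0<\beta<1$. Set $v_i=\beta^{(i-r-1)/k}$ when $i\equiv r+1\pmod k$, and $v_i=0$ otherwise. At most $\lfloor r/k\rfloor+1\le t$ nonzero entries of $v$ have index at most $r+1$.

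The observation $y=0$ arises from $x=w=e=0$, so the estimator must return $0$ on $J_r$. It also arises from $x=v$, with $e$ cancelling the entries up to index $r+1$ and $w$ cancelling the rest. In this instance the error is at least $v_{r+1}=1$, while $\|w\|_2\to0$ as $\beta\to0$.

For part 2 it suffices to prove each term separately. First take $e=0$, and let $x$ be $k$-periodic with independent $\mathcal N(0,\sigma^2)$ values. Each residue class has at most $2n/k$ indices in $[n]$ and at least $n/(4k)$ in $J_r$. Given $y$, the $k$ values are independent Gaussians, each of variance at least $\sigma^2k/(3n)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson's inequality). So the squared error of any estimator stochastically dominates $\sigma^2/12$ times a chi-squared variable with $k$ degrees of freedom. This is $\Omega(\sigma^2k)$ with probability at least $1/2$.

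For the second term, let $v_{jk}=(\sigma kt/r)e^{-jk/r}$ for $j\ge1$, and let $v$ vanish elsewhere. Then $\|v\|_1\le\sigma t$. The interval $(r,3r]\subseteq J_r$ contains at least $r/k$ multiples of $k$, so
$$\|v_{J_r}\|_2^2\ge e^{-6}\sigma^2kt^2/r.$$

The total variation distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(v_i,\sigma^2)$ is at most $|v_i|/(2\sigma)$. We can therefore couple the uncorrupted observations of $x=0$ and of $x=v$ so that they differ in at most $t/2$ places in expectation. With probability at least $1/2$ they differ in at most $t$ places. On that event, an adversary facing $x=0$ changes the first observation into the second. The estimator then errs by at least $\|v_{J_r}\|_2/2$ on one of the two instances. For one of them, this happens with probability at least $1/4$. ∎

## References

[BCDH10] R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.

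[BJKK16] K. Bhatia, P. Jain, P. Kamalaruban, P. Kar. Efficient and consistent robust time series analysis. arXiv:1607.00146.

[BLMY23] A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. *STOC*, 2023.

[BMV18] M. Bafna, J. Murtagh, N. Vyas. Thwarting adversarial examples: an $L_0$-robust sparse Fourier transform. *NeurIPS*, 2018.

[CC14] Y. Chen, Y. Chi. Robust spectral compressed sensing via structured matrix completion. *IEEE Trans. Inf. Theory*, 2014.

[CCWY21] H. Cai, J.-F. Cai, T. Wang, G. Yin. Accelerated structured alternating projections for robust spectrally sparse signal recovery. *IEEE Trans. Signal Process.*, 2021.

[CD20] X. Chen, A. De. Reconstruction under outliers for Fourier-sparse functions. *SODA*, 2020.

[CKMY22] S. Chen, F. Koehler, A. Moitra, M. Yau. Kalman filtering with adversarial corruptions. *STOC*, 2022.

[CKPS16] X. Chen, D. Kane, E. Price, Z. Song. Fourier-sparse interpolation without a frequency gap. *FOCS*, 2016.

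[FTWZ18] C. Fernandez-Granda, G. Tang, X. Wang, L. Zheng. Demixing sines and spikes: robust spectral super-resolution in the presence of outliers. *Information and Inference*, 2018.

[HJNO15] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovsky. Adaptive recovery of signals by convex optimization. *COLT*, 2015.

[JN09] A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal.*, 2009.

[KKP17] D. Kane, S. Karmalkar, E. Price. Robust polynomial regression up to the information theoretic limit. *FOCS*, 2017.

[KL25] J. Kim, J. Lavaei. System identification from partial observations under adversarial attacks. arXiv:2504.00244.

[KL26] J. Kim, J. Lavaei. Defense filters for robust learning of partially observed dynamical systems. arXiv:2610.21935.

[KM25] V. Kanakeri, A. Mitra. Outlier-robust linear system identification under heavy-tailed noise. arXiv:2501.00421.

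[LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[OO19] S. Oymak, N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. *ACC*, 2019.

[Ost24] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.

[RT26] A. K. Ruwanpathirana, H. Tyagi. RobustLDS: learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.

[SBR19] M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. *COLT*, 2019.

[XBC14] W. Xu, E.-W. Bai, M. Cho. System identification in the presence of outliers and random noises: a compressed sensing approach. *Automatica*, 2014.
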